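# Dimension Doubling in Residual Quantization: A Rate–Distortion Law for Curved Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Vector quantization (VQ) adapts to the intrinsic dimension of a source, while product and scalar quantization (PQ, SQ) generally do not. Residual quantization (RQ) is a standard way to reach high rates with small codebooks, and it adapts to linear subspaces. We determine what it does on a curved $k$-dimensional source in $\mathbb R^d$, with $M$ codebooks of size $n$ trained stage by stage. First, we attach to every analytic source a sequence of residual dimensions $k_j$. Generically it begins $k,\,2k,\,4k-1,\,8k-5$ and grows until it reaches $d$. Second, we prove that RQ trained by Lloyd's algorithm has distortion at least of order $n^{-2(1/k_1+\dots+1/k_M)}$, for every such source and every $M$. This exponent is exact for the typical error in an explicit range, which includes all depths for generic sources with $d\le 3k^2/4$. Third, for generic polynomial sources of large dimension, we show that the loss persists when every stage is optimized exactly on the true distribution. In that setting, $M$ residual tokens are worth $2-2^{1-M}+O(1/k)$ tokens of VQ.

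## 1 Introduction

Discrete tokenizers rely on structured quantizers, because an unstructured codebook grows exponentially with the rate. Fang, Mou, Yuan, Kong and Rudner [FMY+26] compare such structures at a matched source distribution and a matched rate. Their main theoretical result locates the advantage of VQ in its ability to exploit low intrinsic dimension: on a line that is not aligned with the axes, VQ has a better distortion exponent than PQ and SQ.

That separation disappears under residual quantization [JG82, CGW10], which quantizes the error of each stage with a further codebook. On a linear subspace every residual stays in the subspace, so small codebooks recover the exponent of VQ. Residual schemes are now common in image and audio tokenization [LKK+22, TJY+24, ZLO+21]. Yet their later stages are known empirically to bring rapidly diminishing gains, which is usually attributed to the residuals becoming more random [GG92, LLS15]. We show that curvature alone forces this behavior, and we compute its cost.

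First, we ask what the residuals look like. The first residual is approximately a tangent vector whose base point has been forgotten. It therefore has $2k$ degrees of freedom, $k$ for the base point and $k$ for the vector. The second residual is tangent to this larger set, and the process repeats.

Second, we ask what this growth costs. Stage $j$ faces a source of dimension $k_j$, so one expects it to shrink the error by $n^{-1/k_j}$. The difficulty is that later stages work at scales where earlier codebooks are visibly discrete and the tangent approximation fails. We handle this with an exact analytic description of the residual at every depth.

Third, we ask whether better training of each stage helps, and find that neither unlimited data nor global optimization removes the loss.

The paper makes three contributions.

1. **A geometric invariant for RQ.** We define the residual dimensions and compute them for generic sources (Proposition 1).
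2. **A distortion law at every depth.** We prove a lower bound for all analytic sources and a matching upper bound in an explicit range (Theorem 2).
3. **The position of RQ in the quantizer hierarchy.** In high dimension, $M$ tokens of PQ are worth one token of VQ, and $M$ tokens of RQ are worth about two, even with stagewise optimal codebooks (Theorem 3, Corollary 4).

## 2 Background

### 2.1 Curved Sources

A *source* is a random vector $X=\gamma(U)$. Here $U$ has a bounded density on $Q=[0,1]^k$, the map $\gamma$ is real analytic on a connected neighborhood of $Q$, and $D\gamma$ has rank $k$ somewhere. We take $\mathbb R^d$ to be the affine hull of $\gamma(Q)$. The source is *curved* if $k<d$.

All limits are as $n\to\infty$ with the other parameters fixed. We write $Y_n=O_P(Z_n)$ if $\limsup_n\mathbb P(|Y_n|>TZ_n)\to0$ as $T\to\infty$, and $\asymp_P$ if this holds in both directions.

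### 2.2 Vector, Product, and Scalar Quantization

We compare quantizers at composite cardinality $K=n^M$. A VQ codebook is any set of $K$ points. A PQ codebook is a Cartesian product over $M$ coordinate blocks, and an SQ codebook is a product over all $d$ coordinates. Their optimal mean squared errors are
$$\mathcal E^*_{\rm VQ}\asymp n^{-2M/k},\qquad \mathcal E^*_{\rm PQ}\asymp n^{-2/k},\qquad \mathcal E^*_{\rm SQ}\asymp n^{-2M/d},\tag{1}$$
where for PQ we assume that each block of $\gamma$ has rank $k$.

Indeed, a block of rank $k$ is Lipschitz on $Q$ and bi-Lipschitz on a box of positive probability, so its optimal $m$-point distortion is of order $m^{-2/k}$. For a single coordinate the order is $m^{-2}$. The AM–GM inequality then gives (1), as in [FMY+26].

### 2.3 Residual Quantization

Given codebooks $\mathcal C_1,\dots,\mathcal C_M$ of size at most $n$, put
$$r_0=X,\qquad r_j=r_{j-1}-\operatorname*{argmin}_{c\in\mathcal C_j}|r_{j-1}-c|.$$
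The distortion is $\mathcal E_{\rm RQ}=\mathbb E_X|r_M|^2$.

In *Lloyd training* we fix integers $L\ge1$ and $I\ge0$. Stage $j$ draws $N=Ln$ fresh samples and computes their residuals under the earlier stages. It takes the first $n$ residuals as centers and runs $I$ Lloyd iterations. Each iteration assigns every training residual to its nearest center and replaces the centers by the means of the nonempty clusters.

## 3 A Rate–Distortion Analysis of Residual Quantization

### 3.1 Residual Dimensions

For an analytic map $F$ on a connected open set, let $\operatorname{rk}F$ be the maximal rank of $DF$, and let
$$\tau F(x,w)=DF(x)\,w.$$
Thus $\tau F$ parametrizes all tangent vectors of $F$, moved to the origin. Define
$$k_j=\operatorname{rk}\tau^{j-1}\gamma,\qquad \alpha_j=\frac1{k_1}+\dots+\frac1{k_j},\qquad\alpha_0=0.$$
Let $J$ be the number of indices $j\le M$ with $k_j<d$.

**Proposition 1.**

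(a) *We have $k_1=k$ and $k_j\le k_{j+1}\le\min(2k_j,d)$. Moreover $k_{j+1}>k_j$ unless $k_j=d$.*

(b) *Let $p\ge M$ and $k\le d<\binom{k+p}{p}$. Almost every polynomial map $\gamma$ of degree $p$ has $k_j=\min(d,\kappa_j)$ for $j\le M$, where $\kappa_j$ depends only on $k$ and $j$, and*
$$\kappa_{j+1}=2^j\Big(k+1-\frac j2\Big)-1\qquad(0\le j\le k).$$
*If $k=1$, then $\kappa_j=j$. If $k\ge2$, then*
$$k\sum_{j=1}^\infty\frac1{\kappa_j}\le 2+\frac{2}{3k}+k^22^{1-k}<4.5.$$

(c) *For the maps in (b), $\alpha_J\le2/k$ whenever $d\le3k^2/4$ or $2^M\le3k$.*

Appendix A contains the proof. We call the sources in (b) *generic*.

### 3.2 The Distortion Law

Probabilities below refer to the training data and an independent test point.

**Theorem 2.** *For every source and all $M,L,I$, Lloyd training satisfies the following.*

(a) *$n^{-\alpha_M}=O_P(|r_M|)$. In particular, for every $\eta>0$ there is $c>0$ such that, for all large $n$, with probability at least $1-\eta$,*
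$$\mathcal E_{\rm RQ}\ge c\,n^{-2(1/k_1+\dots+1/k_M)}.$$

(b) *$|r_M|=O_P\big(n^{-\min(\alpha_J,\,2/k)-(M-J)/d}\big)$. Hence, if $\alpha_J\le2/k$,*
$$|r_M|\asymp_P n^{-(1/k_1+\dots+1/k_M)}.\tag{2}$$

(c) *If $\alpha_J\le2/k$, then (2) also holds when each stage returns the cluster means of any partition of its training residuals, into at most $n$ clusters, whose squared-error cost is within a fixed factor of the minimum.*

Appendix B contains the proof. For example, a generic source with $k=8$ and $d=32$ has residual dimensions $8,16,31,32,32,\dots$, and (2) holds at every depth. Four residual tokens then give the error exponent of $2.01$ tokens of VQ.

### 3.3 Stagewise Optimal Codebooks

The next result removes both sampling error and optimization error.

**Theorem 3.** *For every $p$ there are constants $k_0$ and $C$ with the following property. Let $k\ge k_0$ and $M\le p$. Let $\gamma$ be a polynomial map of degree $p$ in which the coefficient vectors of all monomials of degrees $1,\dots,p$ are linearly independent. Suppose each $\mathcal C_j$ minimizes $\mathbb E\operatorname{dist}(r_{j-1},\mathcal C)^2$ over all $|\mathcal C|\le n$. Then, for all large $n$,*
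$$\mathcal E_{\rm RQ}=n^{-2w_n/k}\qquad\text{with}\qquad \big|w_n-(2-2^{1-M})\big|\le C/k.$$

Appendix C contains the proof.

### 3.4 Comparison of VQ, RQ, PQ, and SQ

Say that a quantizer is *worth $w$ tokens* if its distortion has order $n^{-2w/k}$, that of optimal VQ with $w\log_2n$ bits.

**Corollary 4.** *On every curved source and for every $M\ge2$, Lloyd-trained RQ has a strictly worse distortion exponent than VQ. It is worth at most $kM/d+\sum_{i=k}^{d-1}k/i$ tokens, so its advantage over SQ is bounded independently of $M$. On a generic source with $k\ge2$, the values are as follows.*

| Quantizer at rate $M\log_2 n$ | Worth in tokens |
|---|---|
| VQ | $M$ |
| RQ | at most $2+\frac2{3k}+k^22^{1-k}+kM/d$ |
| PQ, blocks of dimension at least $k$ | $1$ |
| SQ | $kM/d$ |

*Proof.* Combine (1) with Theorem 2(a). For the first two claims use $k_j\ge\min(d,k+j-1)$. For the table use $1/k_j\le1/\kappa_j+1/d$. ∎

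## 4 Conclusion

Stagewise residual quantization retains the exponent of VQ only on flat sources. On a curved source, one codebook must serve residuals from all tangent spaces at once. Generically this nearly doubles the dimension at each early stage and nearly halves the value of the next token. The result gives a quantitative reason to align residuals across cells [YL15], or to let later codebooks depend on earlier tokens [HDM+24].

## A Proof of Proposition 1

**Part (a).** Let $F=\tau^{j-1}\gamma$. The image of $\tau F$ contains $0$ and spans the same space as the differences $F(x)-F(x')$. By induction, all these maps have affine hull $\mathbb R^d$.

The image of $D(\tau F)(x,w)$ is spanned by $\operatorname{im}DF(x)$ and $\operatorname{im}D^2F(x)(w,\cdot)$. Hence $k_{j+1}\ge k_j$. If equality holds, then near a point of maximal rank all second derivatives lie in $\operatorname{im}DF(x)$. This space is then locally constant, so $F$ maps into an affine subspace of dimension $k_j$, and $k_j=d$.

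Near a point of maximal rank we can write $F=G\circ\varphi$ with $G$ defined on an open subset of $\mathbb R^{k_j}$. Then $\tau F(x,w)=\tau G(\varphi(x),D\varphi(x)w)$, so $k_{j+1}\le2k_j$.

**Part (b).** Let $\Gamma$ list all monomials of degrees $1,\dots,p$, and put $\kappa_{j+1}=\operatorname{rk}\tau^j\Gamma$ for $j<p$. Every $\gamma$ equals $A\Gamma$ plus a constant, and $\tau$ commutes with the matrix $A$. Almost every $A$ therefore gives $k_j=\min(d,\kappa_j)$.

Introduce commuting symbols with $z_1^2=\dots=z_j^2=0$. Index the argument of $\tau^j\Gamma$ as $v=(v_B)_{B\subseteq[j]}$ with $v_B\in\mathbb R^k$, and put $x=\sum_Bv_Bz^B$. By induction, $\tau^j\Gamma(v)$ is the coefficient of $z_1\cdots z_j$ in $\Gamma(x)$. Its rank at $v$ is thus the dimension of the span of the functionals
$$f\mapsto\text{coefficient of }z^B\text{ in }(\partial_if)(x),\qquad i\le k,\ B\subseteq[j].$$
These involve only derivatives of $f$ of orders $1,\dots,j+1$ at $v_\emptyset$. So we may let $f$ range over all analytic germs. The rank is then independent of $p$ and invariant under local changes of coordinates in $\mathbb R^k$.

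Split $[j]$ into blocks of sizes $j_1,\dots,j_k\ge0$, and let $x_i$ be the sum of the symbols in block $i$. The functionals become $\partial_i\partial^af(0)$ with $0\le a_l\le j_l$. The number of distinct ones is
$$\prod_i(j_i+1)\Big(1+\sum_i\frac1{j_i+1}\Big)-1.\tag{3}$$
This is a lower bound on $\kappa_{j+1}$. For $k=1$ it equals the trivial upper bound $j+1$.

If $j\le k$, the vectors $v_{\{1\}},\dots,v_{\{j\}}$ are generically independent. Then $y\mapsto\sum_Bv_By^B$ extends to a local diffeomorphism of $\mathbb R^k$, which reduces $x$ to $(z_1,\dots,z_j,0,\dots,0)$. So (3) with all $j_i\in\{0,1\}$ is exact, and this is the stated formula.

For $j\le k$ we have $\kappa_{j+1}=2^jk-D_j\ge2^{j-1}k$, where $D_j=(j-2)2^{j-1}+1\ge0$. Hence $k/\kappa_{j+1}\le2^{-j}+2D_j4^{-j}/k$. Since $\sum_{j\ge0}D_j4^{-j}=1/3$,
$$k\sum_{j=1}^{m}\frac1{\kappa_j}\le2-2^{1-m}+\frac2{3k}\qquad(m\le k+1).\tag{4}$$
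For $k,q\ge2$ and $(q-1)k\le j<qk$, (3) gives $\kappa_{j+1}\ge q^{k-1}(q+k)-1\ge2^{k-2}q(q+1)$. Summing, $k\sum_{j\ge k}1/\kappa_{j+1}\le k^22^{1-k}$.

**Part (c).** If $2^J\le3k$, then $J\le k+1$ and (4) gives $\alpha_J\le2/k$. This covers the case $2^M\le3k$. If $d\le3k^2/4$, then $\kappa_{k+1}\ge k^2>d$, so $J\le k$. For $J\ge1$, the inequalities $2^{J-2}k\le\kappa_J<d$ give $2^J<3k$. ∎

## B Proof of Theorem 2

We show by induction that a typical residual is an exact analytic function of finitely many parameters with bounded density.

### B.1 Analytic families

Write $F\preceq G$ if $\operatorname{rk}\tau^iF\le\operatorname{rk}\tau^iG$ for all $i\ge0$. These ranks do not change on restriction to an open subset, and the chain rule gives $G\circ\varphi\preceq G$ for analytic $\varphi$. Also,
$$F(x,\xi)=c(x)+DG(x)\xi\quad\Longrightarrow\quad\tau G\preceq F.\tag{5}$$
Indeed, $F$ extends to all $\xi$, the maps $\lambda^{-1}F(x,\lambda\xi)$ converge to $\tau G$ with all derivatives as $\lambda\to\infty$, and rank is lower semicontinuous.

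A *family* on an open set $\Omega$ is a sequence $f_n(x)=f(x,n^{-1/p})$, where $p$ is a positive integer and $f$ is analytic near $\Omega\times\{0\}$. Its limit is $\bar f=f(\cdot,0)$. Statements about families are local and hold for large $n$. On a connected set, a nonzero family equals $n^{-b}g_n$ for a rational $b\ge0$, its *order*, and a family $g_n$ with $\bar g\not\equiv0$. This gives a dichotomy.

**(D)** A family multiplied by a rational power of $n$ either is a family, or tends to infinity locally uniformly outside a closed null set.

**Lemma 5 (normal form).** *Let $F_n=n^{-a}G_n$, where $G_n$ is an $\mathbb R^d$-valued family on a connected set, $a\ge0$ is rational, and $\bar G$ is nonconstant. Near almost every point there are coordinates $y$, given by a family whose limit is a diffeomorphism, with the following property. After permuting the coordinates of $\mathbb R^d$,*
$$F_n^i=\phi_n^i(y_1,\dots,y_{i-1})+n^{-b_i}y_i\quad(i\le s),\qquad \partial_{y_i}F_n=O(n^{-b_i})\quad(\text{all }i).\tag{6}$$
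*Here $s\le d$, the $\phi^i_n$ are families, $a=b_1\le\dots\le b_s$ are rational, and $b_i=\infty$ for $i>s$.*

*Proof.* Suppose $y_1,\dots,y_{i-1}$ are constructed, and let $x'$ denote the remaining coordinates. Stop if $D_{x'}F_n=0$. Otherwise let $b_i$ be the least order of an entry of this matrix. That entry is not in the first $i-1$ rows, so we may call it $\partial_{x_i}F^i_n$.

Near a point where its leading coefficient is nonzero, with $x'=x_0'$ there, put
$$\phi^i_n=F^i_n(y_1,\dots,y_{i-1},x'_0),\qquad y_i=n^{b_i}(F^i_n-\phi^i_n).$$
Then $y_i$ is a family and can replace $x_i$ as a coordinate. The replacement changes each partial derivative of $F_n$ by a bounded multiple of $\partial_{x_i}F_n=O(n^{-b_i})$. So the earlier bounds persist and $b_{i+1}\ge b_i$. At each of the finitely many steps, countably many such neighborhoods cover almost every point. ∎

On a compact box $B$ in these coordinates,
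$$|F_n(y)-F_n(y')|\asymp\max_in^{-b_i}|y_i-y_i'|.$$
The upper bound comes from the derivative bounds in (6). The lower bound follows by induction on $i$, because $\partial_{y_l}\phi^i_n=O(n^{-b_l})$.

Define $e$ by $\sum_i(e-b_i)_+=1$. Call $\rho=n^{-e}$ the *scale*, and put $\mathcal I=\{i:b_i<e\}$. At least $\operatorname{rk}\bar G$ of the $b_i$ equal $a$. We obtain:

- **(N1)** $1/d\le e-a\le1/\operatorname{rk}\bar G$.
- **(N2)** The preimage in $B$ of a ball of radius $H\rho$ has volume at most $C_H/n$.
- **(N3)** For every $\eta>0$ and large $n$, $F_n(B)$ is covered by $\eta n$ balls of radius $C_\eta\rho$.

For (N3), subdivide each coordinate $i\in\mathcal I$ at a large constant times $n^{b_i-e}$.

### B.2 The induction hypothesis

A *model* $\theta$ consists of:

- a family $F_n=n^{-a}G_n$ in normal form near a compact box $B$;
- weights $\lambda_1,\dots,\lambda_q$, and a box $Q_\theta\subseteq Q$ on which $\gamma$ is bi-Lipschitz;
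- sets $\mathcal S_n\subseteq Q_\theta\times Q^q$ and measurable maps $\psi_n:\mathcal S_n\to B$.

We require, for all $u\in\mathcal S_n$ and all measurable $E$,
$$\gamma(u_0)-\sum_{i=1}^q\lambda_i\gamma(u_i)=F_n(\psi_n(u)),\qquad\operatorname{vol}\psi_n^{-1}(E)\le Cn^{-q}\operatorname{vol}E.\tag{7}$$
The model has scale $\rho_\theta$ and *image* $F_n(B)$. Constants may depend on the models involved, and each model is used only for large $n$.

Let $\mathcal F_j$ be generated by the training parameters $U_1,\dots,U_{jN}$ of the first $j$ stages. A *labelling* is an $\mathcal F_j$-measurable rule that gives certain points $u\in Q$ a model $\theta(u)$, from a fixed countable list, and a tuple $A(u)$ of $q$ distinct training indices, its *ancestors*. We require that $(u,U_{A(u)})\in\mathcal S_n$ and that the first expression in (7), at this tuple, is the residual $r_j$ of $\gamma(u)$.

**Proposition 6.** *For every $j$ there is a labelling such that, for a fresh point $U$:*

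- **(H1)** *The model is tight: for each $\eta>0$, some finite set of models contains $\theta(U)$ with probability at least $1-\eta$ for all large $n$.*
- **(H2)** *Every model has $a\le\alpha_j$ and $\tau^j\gamma\preceq\bar G$.*
- **(H3)** *At most $Cn^{ak}$ ancestor tuples occur with a given model $\theta$. Also, $\mathbb P(\theta(U)=\theta,\ i\in A(U)\mid\mathcal F_j)\le C/n$ for every index $i$.*

For $j=0$, take $q=0$ and apply Lemma 5 to $\gamma$ where it has rank $k$. We now assume the proposition for $j$ and prove it for $j+1$.

A union bound over the $O(n^q)$ ancestor tuples, together with (7), gives
$$\mathbb P\big(\theta(U)=\theta,\ \psi_n(U,U_{A(U)})\in E\big)\le C\operatorname{vol}E.\tag{8}$$
The same argument bounds the joint law of the parameters of two fresh points, on the event that their ancestors are disjoint.

### B.3 Neighbors

Let $U,U'$ be independent fresh points with residuals $r,r'$. For fixed $\theta,\theta',H$, we claim
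$$\mathbb P\big(\theta(U)=\theta(U')=\theta,\ |r-r'|\le H\rho_\theta\big)\le C/n,\tag{9}$$
$$\mathbb P\big(\theta(U)=\theta,\ \theta(U')=\theta',\ A(U)\cap A(U')\ne\emptyset,\ |r-r'|\le H\rho_\theta\big)=o(1/n).\tag{10}$$

For (9), use (N2) and the two-point form of (8) when the ancestors are disjoint, and (H3) otherwise.

For (10), condition on $\mathcal F_j$ and fix one of the $Cn^{ak}$ possible tuples $A(U)$. By (H3), $U'$ has model $\theta'$ and an ancestor in this tuple with probability at most $C/n$. Given the tuple and $U'$, the last condition confines $\gamma(U)$ to a ball of radius $H\rho_\theta$, with $U\in Q_\theta$. This has probability at most $C\rho_\theta^k$. The total is $O(n^{(a-e)k-1})$, which is $o(1/n)$ by (N1).

Let $R_1,\dots,R_N$ be the training residuals of stage $j+1$. Given $\mathcal F_j$, they are independent, with the same law $\mu$ as the test residual. A *query* is either the test residual or a uniformly chosen $R_l$. The symbol $\rho$ denotes the scale of the query's own model.

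**Lemma 7.** *For either kind of query, and every $\mathcal F_{j+1}$-measurable finite set $Z$,*
$$\mathbb P\big(\text{the query has model }\theta\text{ and lies within }H\rho_\theta\text{ of }Z\big)\le C_{\theta,H}\,(\mathbb E|Z|/n)^{1/2}.$$

*Proof.* Let $\nu$ be the law of the query given $\mathcal F_{j+1}$, restricted to model $\theta$. Tile $\mathbb R^d$ by cubes of side $\rho_\theta$. By (9), $\mathbb E\sum\nu(\text{cube})^2\le C/n+1/N$. The neighborhood of $Z$ meets $O(|Z|)$ cubes. Apply Cauchy–Schwarz. ∎

Fix $H$, and call the training residuals within $H\rho$ of a query its *neighbors*. Lemma 7 has four consequences.

**(C1)** *If $\rho_{\theta'}=o(\rho_\theta)$, the probability that a query has model $\theta$ and lies within $H\rho_\theta$ of the image of $\theta'$ tends to zero.*

To see this, let $Z$ be the centers given by (N3) for $\theta'$, and let $\eta\to0$.

**(C2)** *A property that holds with probability tending to one for a random training point also holds, with probability tending to one, for all neighbors of a query. Likewise, a quantity that is tight for a random training point has a tight maximum over the neighbors.*

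Here $Z$ is the set of exceptional training residuals, and (H1) reduces the claim to finitely many query models.

**(C3)** *The models of the neighbors are tight. With probability tending to one, all neighbors have the scale of the query, and the test point and its neighbors have pairwise disjoint ancestors.*

Tightness is (C2), so only finitely many models need be considered. A neighbor of smaller scale is excluded by (C1). A neighbor of larger scale is excluded by applying (C1) to a training query and then (C2). Disjointness follows from (10), summed over $N$ training points, and (C2).

**(C4)** *Let $m_l$ count the training points of stage $j+1$ that have the same model as $R_l$ and share an ancestor with it. The following are $O_P(1)$: the maximum of $m_l$ over neighbors, the number of training residuals within $2H\rho$ of the query, and $n$ times the $\mu$-mass of that ball.*

For the first, (H3) bounds the expectation of $m_l$ on each model, and (C2) applies. For the others, at most $(N+n)/T$ cubes of side $\rho_\theta$ contain more than $T$ training residuals or have mass above $T/n$. Apply Lemma 7 to their centers.

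### B.4 Codewords are local averages

We first show that every query lies within $O_P(\rho)$ of one of $R_1,\dots,R_n$. By (N3), partition the image of a model into $\eta n$ sets of diameter $O(\rho)$, with $\mu$-masses $p_i$. The query falls in a set containing none of $R_1,\dots,R_n$ with probability at most $\sum_ip_i(1-p_i)^n\le\eta$.

**Lemma 8.** *Partition the training residuals into clusters, and give each cluster an anchor point. Suppose a random training residual is within $O_P(\rho)$ of its anchor. Then, for either kind of query, every member of the cluster with the nearest mean lies within $O_P(\rho)$ of the query.*

*Proof.* The preceding paragraph, (C2) and (C3) show that the query has an anchor within $O_P(\rho)$. Fix a query model $\theta$ and a constant $H$.

Given a finite set of models $\Theta\ni\theta$ and a constant $T$, call a training point of scale $\rho'$ *bad* if one of the following holds:

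- it has no model in $\Theta$;
- it is farther than $T\rho'$ from its anchor;
- it is within $3T\rho'$ of the image of a model in $\Theta$ of smaller scale.

By (H1), the hypothesis and (C1), we can choose $\Theta$ and $T$ so that the expected fraction of bad points is eventually as small as we like. Apply Lemma 7 to the anchors and means of the clusters that contain a bad point. Outside an event of arbitrarily small probability, none of these lies within $H\rho_\theta$ of a query of model $\theta$.

Now take a cluster without bad points. All its members have the same scale $\rho'$, since a member of largest scale would otherwise be bad. Its diameter is at most $2T\rho'$. If its anchor or mean is within $H\rho_\theta$ of a query of model $\theta$, then $\rho'\le\rho_\theta$, again because its members would otherwise be bad for large $n$.

Applying this to the nearby anchor shows that some mean, and hence the nearest mean, is within $O_P(\rho)$. Applying it again to the nearest mean, with new constants, proves the lemma. ∎

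In a Lloyd iteration the old centers serve as anchors, and the conclusion of Lemma 8 supplies its hypothesis for the next iteration. So, for every $I\ge0$,
$$r_{j+1}=\frac1\ell\sum_{t=1}^\ell(r_j-R_{l_t}),\qquad\max_t|r_j-R_{l_t}|=O_P(\rho).\tag{11}$$

### B.5 The next labelling

Say that a test point has *type* $(\theta,\theta_1,\dots,\theta_\ell,H,T)$ if:

- it has model $\theta$, and each $R_{l_t}$ in (11) has model $\theta_t$;
- these models have a common scale $\rho$, and $|r_j-R_{l_t}|\le H\rho$ for all $t$;
- the $\ell+1$ ancestor tuples are pairwise disjoint;
- the three quantities in (C4) are at most $T$.

By (11), (C3) and (C4), finitely many types account for probability arbitrarily close to one. Fix a type.

**New parameters.** The new ancestors are the old ancestors of the test point, the samples $l_1,\dots,l_\ell$, and the ancestors of those samples. They number $q'=q+\sum_t(q_t+1)$, and (11) determines their weights.

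Let $x\in B$ and $y^t\in B_t$ be the parameters in the models $\theta$ and $\theta_t$, whose families we denote by $F_n$ and $F_{t,n}$. Put
$$W^t=\rho^{-1}\big(F_n(x)-F_{t,n}(y^t)\big).$$
For $i\in\mathcal I_t$, replace $y^t_i$ by the $i$-th component $w^t_i$ of $W^t$, in the coordinate order of $\theta_t$. By (6) this substitution is triangular and injective. Its Jacobian has absolute value $\prod_{i\in\mathcal I_t}n^{e-b_i}=n$.

Let $\zeta$ collect $x$, the $w^t$, and the remaining coordinates of the $y^t$. Call $\zeta$ *admissible* if it arises from $x\in B$ and $y^t\in B_t$ with all $|W^t|\le H$. Admissible values lie in a fixed compact set. The $\ell$ Jacobian factors show that the map from tuples to $\zeta$ satisfies the volume bound in (7) with $q'$. Hence $\zeta$ satisfies (8).

**Analyticity.** Dropping the index $t$ on $y$, $w$, $b_i$ and $\phi^i_n$, we recover the replaced coordinates in order from
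$$y_i=n^{b_i}\big(F^i_n(x)-\rho w_i-\phi^i_n(y_1,\dots,y_{i-1})\big).$$
Apply (D) at each step. If $y_i$ diverges near a point, or its limit there lies outside the corresponding side of $B_t$, then a neighborhood of that point eventually contains no admissible value. Otherwise $y_i$ is a family near the point, and we continue. Finally apply (D) to each $W^t$.

Thus almost every $\zeta$ has a neighborhood that either is eventually free of admissible values, or on which all $y^t$ and $W^t$ are families. On a neighborhood of the second kind,
$$r_{j+1}=n^{-e}G'_n(\zeta),\qquad G'_n=\frac1\ell\sum_tW^t.$$

**Verification of (H2).** By (N1) and the induction hypothesis, $e\le a+1/k_{j+1}\le\alpha_{j+1}$.

For the ranks, fix $t$ and differentiate the identity $\rho W=F_n(x)-F_{t,n}(y(\zeta))$. Differentiation in $w$ shows that $D_wW$ and $D_{y_{\mathcal I}}F_{t,n}$ have the same column space. Differentiation in $x$ then gives, for each vector $\xi$, a vector $c_n$ with
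$$DG_n(x)\xi=n^{a-e}D_xW\,\xi+D_wW\,c_n.$$
In the rows indexed by $\mathcal I$, the matrix $D_wW$ is the identity and $D_xW$ vanishes. So $c_n=(DG_n(x)\xi)_{\mathcal I}$. Since $e>a$, passing to the limit gives
$$D_w\bar W(\zeta)\,(D\bar G(x)\xi)_{\mathcal I}=D\bar G(x)\xi$$
throughout the neighborhood.

Integrating along a segment, we see that for small $\xi$, adding $(D\bar G(x)\xi)_{\mathcal I_t}$ to $w^t$ adds exactly $D\bar G(x)\xi$ to $\bar W^t$. Freeze all coordinates except $x$, and make this shift for every $t$. This exhibits a map $c(x)+D\bar G(x)\xi$ as the composition of $\bar G'$ with an analytic map. By (5),
$$\tau^{j+1}\gamma\preceq\tau\bar G\preceq\bar G'.$$

**Verification of (H1).** In particular $\bar G'$ is nonconstant, so Lemma 5 yields new models near almost every point of these neighborhoods. Its coordinate changes distort volume by bounded factors, so (7) persists.

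Choose countably many such models, on relatively compact neighborhoods that cover up to a null set. Do this for every type, and label each point by the first model that applies. For a fixed type, finitely many neighborhoods cover the admissible values up to arbitrarily small volume, for all large $n$. Now (8) gives (H1).

**Verification of (H3).** The points $u$ with model $\theta$ and a given old ancestor tuple form a set of diameter $O(n^{-a})$, because $\gamma$ is bi-Lipschitz on $Q_\theta$. Split this set into $O(n^{(e-a)k})$ pieces on which $r_j$ varies by at most $H\rho$. Within one piece, points of our type use at most $T$ training residuals in total, and hence boundedly many new tuples. There are therefore $O(n^{ek})$ new tuples.

An index $i$ is an old ancestor of a test point of model $\theta$ with conditional probability $O(1/n)$. It can otherwise become an ancestor only through some $R_{l_t}$, and the bound $m_{l_t}\le T$ leaves at most $\ell T$ such residuals. For each one that is used, its $H\rho$-ball lies in the $2H\rho$-ball of a residual of our type. So it is used with conditional probability at most $T/n$. This proves Proposition 6. ∎

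### B.6 Completion of the proof

**Part (a).** By (8), for every model,
$$\limsup_n\mathbb P\big(\theta(U)=\theta,\ |r_j|\le cn^{-a}\big)\le C\operatorname{vol}\{y\in B:|\bar G(y)|\le c\}.\tag{12}$$
The right side tends to zero with $c$, since $\bar G$ is analytic and nonconstant. Now use (H1) and $a\le\alpha_j$. The statement about $\mathcal E_{\rm RQ}$ follows from Markov's inequality, applied to the conditional probability given the training data.

**Part (b).** Call a model *negligible* if its probability tends to zero. If $r_j=O_P(n^{-\beta})$, then (12) shows that models with $a<\beta$ are negligible. By (N1) and (11),
$$r_j=O_P(n^{-\beta})\quad\Longrightarrow\quad\rho=O_P(n^{-\beta-1/d})\ \text{ and }\ r_{j+1}=O_P(n^{-\beta-1/d}).\tag{13}$$

We use two standard facts [BM88, YC04].

- A compact subanalytic set of dimension $s$ is covered by $O(1+t^{-s})$ balls of radius $t$. Outside a compact subanalytic subset of smaller dimension, it is an $s$-dimensional analytic submanifold.
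- If an analytic map has rank at most $s$ on a compact semianalytic set, the image of that set is subanalytic of dimension at most $s$.

Let $V_j^T=\tau^j\gamma\big(Q\times[-T,T]^{(2^j-1)k}\big)$, which has dimension $k_{j+1}$. We claim that, as long as $\alpha_j<2/k$,
$$\lim_{T\to\infty}\limsup_n\mathbb P\big(\operatorname{dist}(r_j,\ n^{-\alpha_j}V_j^T)>Tn^{-2/k}\big)=0.\tag{14}$$
This is trivial for $j=0$. Assume it for $j$.

If a model has $e<\min(\alpha_{j+1},2/k)$, then the $Tn^{-2/k}$-neighborhood of $n^{-\alpha_j}V_j^T$ is covered by $o(n)$ balls of radius $2n^{-e}$. By Lemma 7 the model is negligible. Hence
$$\rho=O_P(n^{-\min(\alpha_{j+1},2/k)}),\qquad r_{j+1}=O_P(n^{-\min(\alpha_{j+1},2/k)}).\tag{15}$$

Suppose $\alpha_{j+1}<2/k$, and put $h=n^{-1/k_{j+1}}$. By (C2), we can choose $T$ so that, with probability close to one, $r_j$ and all the $R_{l_t}$ in (11) lie in that neighborhood. Let $\Sigma\subset V_j^T$ be a compact subanalytic set of dimension below $k_{j+1}$ that contains the singular points and the images of all points where $\tau^j\gamma$ has rank below $k_{j+1}$.

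On models that are not negligible, $a=\alpha_j$, so $n^{\alpha_j}r_j=\bar G(y)+o(1)$. Since $\operatorname{rk}\bar G>\dim\Sigma$, the closed set $\bar G^{-1}(\Sigma)$ is null. By (8), $n^{\alpha_j}r_j$ stays a fixed distance from $\Sigma$ with probability close to one.

At such a distance, $V_j^T$ is uniformly smooth. Its tangent space at $\tau^j\gamma(v)$ is the image of $D(\tau^j\gamma)(v)$, whose nonzero singular values are bounded below. Choose $v$ so that $\tau^j\gamma(v)$ is nearest to $n^{\alpha_j}r_j$. Taylor's theorem gives
$$r_j-R_{l_t}=n^{-\alpha_{j+1}}D(\tau^j\gamma)(v)\,w_t+O_P\big(n^{-\alpha_j}h^2+n^{-2/k}\big),\qquad w_t=O_P(1).$$
The quantity $\alpha_j+2/k_{j+1}$ equals $2/k$ at $j=0$ and is nondecreasing, because $k_{j+2}\le2k_{j+1}$. So $n^{-\alpha_j}h^2\le n^{-2/k}$. Averaging over $t$ proves (14) for $j+1$.

Part (b) follows by using (15) until stage $J$ or the exponent $2/k$ is reached, and (13) afterwards.

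**Part (c).** The training algorithm entered only through the hypothesis of Lemma 8. We verify that hypothesis stage by stage.

The bounds on $\rho$ in (13) and (15) do not use the codebook of stage $j+1$. When $\alpha_J\le2/k$, they combine with (N1) and (H2) to show that every model that is not negligible has scale $\rho=n^{-\alpha_{j+1}}$.

With probability close to one, finitely many such models account for all but $n/2$ training points. By (N3), their images are covered by $n/2$ balls of radius $O(\rho)$. Giving each remaining point its own cluster shows that the minimal cost is $O_P(n\rho^2)$. The returned partition therefore also has cost $O_P(n\rho^2)$. By Markov's inequality, Lemma 8 applies with the means as anchors. ∎

## C Proof of Theorem 3

Put
$$\Lambda=n^{1/k^2},\qquad\varepsilon=n^{-2/k},\qquad\delta_j=n^{-(2-2^{1-j})/k},\qquad m_j=2^jk,\qquad\Phi_j=\tau^j\gamma.$$
At stage $j<M$ write $h=\delta_{j+1}/\delta_j$. Then $h^{m_j}=1/n$ and $\delta_jh^2=\varepsilon$.

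Constants in exponents depend only on $p$. We take $k$ large in terms of $p$, and then $n$ large. Thus constant factors are absorbed by $\Lambda$, and $h\le\Lambda^{-k2^{-p}}$ is smaller than every power $\Lambda^{-O(1)}$ that occurs.

Each used codeword of an optimal codebook is the mean of its cell. So all residuals are bounded independently of $n$.

### C.1 Geometry

Write $v=(v_B)_{B\subseteq[j]}$ as in Appendix A. Let $\Omega$ be the set where the matrix $(v_B)_{B\ne\emptyset}$ has independent columns. Call $v$ *regular* if $|v|\le\Lambda^{C_j}$ and the singular values of this matrix are at least $\Lambda^{-C_j}$, for a constant $C_j=O(1)$ chosen at stage $j$.

The affine group of $\mathbb R^k$ acts transitively on $\Omega$, affinely on $v_\emptyset$ and linearly on the other $v_B$. By the assumption on the coefficients, $\gamma(gu)=\pi(g)\gamma(u)$ for an affine map $\pi(g)$ whose entries are polynomials of degree at most $p$ in $g$. Hence $\Phi_j$ is equivariant.

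The set $\Phi_j(\Omega)$ is semialgebraic and homogeneous, so it is an embedded submanifold, and $\Phi_j$ is a submersion onto it. By Proposition 1, its fibers in $\Omega$ have dimension $m_j-\kappa_{j+1}=O(1)$.

A regular point is the image of a fixed base point under some $g$ with $\|g\|,\|g^{-1}\|\le\Lambda^{O(1)}$. Transporting the submersion property from the base point gives:

**(G1)** If $v,v'$ are regular and $t=|\Phi_j(v)-\Phi_j(v')|\le\Lambda^{O(1)}h$, then $\Phi_j(v')=\Phi_j(v'')$ for some $v''\in\Omega$ with $|v''-v|\le\Lambda^{O(1)}t$.

A semialgebraic set of dimension $s$ in a ball of radius $\lambda\ge t$ is covered by $C(\lambda/t)^s$ balls of radius $t$. Here $C$ depends only on the ambient dimension and on the number and degrees of the defining polynomials [YC04]. Apply this to one fiber, and use (G1) and $h^2\ge\Lambda^{-2k}$. We obtain:

**(G2)** For $h^2\le t\le h$, the regular $v$ with $\Phi_j(v)$ in a given ball of radius $\Lambda^{O(1)}t$ are covered by $\Lambda^{O(k)}$ balls of radius $t$.

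### C.2 Induction

We construct events $\mathcal G_j$ with $\mathbb P(\mathcal G_j^c)=O(\varepsilon^{M+2-j})$, and on each a regular $v=v(U)$, such that
$$|r_j-\delta_j\Phi_j(v)|\le\Lambda^{O(1)}\varepsilon,\qquad\sup_{v_0}\mathbb P\big(\mathcal G_j,\ |v-v_0|\le\varepsilon/\delta_j\big)\le\Lambda^{O(k)}n^{-2}.\tag{16}$$
For $j=0$ take $v=U$. Assume (16) for some $j<M$. By (G2),
$$\sup_y\mathbb P\big(\mathcal G_j,\ |r_j-y|\le\Lambda^{O(1)}\delta_jt\big)\le\Lambda^{O(k)}t^{m_j}\qquad(h^2\le t\le h).\tag{17}$$
We obtain $\mathcal G_{j+1}$ from $\mathcal G_j$ by four deletions.

**Step 1: small errors.** Partition the regular $v$ into $n(\Lambda^{O(1)}/T)^{m_j}$ pieces of diameter $Th$. Delete the pieces of probability at most $\varepsilon^{-3}/n$. For a suitable $T=\Lambda^{O(1)}$, this removes probability at most $\varepsilon^{M+2}$. The residuals in each piece have diameter at most $\Delta=\Lambda^{O(1)}\delta_{j+1}$, and $\Delta\ge\varepsilon$.

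Suppose a residual $x$ in a retained piece had distance $D>4\Delta$ from $\mathcal C_{j+1}$. Add $x$ to the codebook, removing the least used codeword if there are already $n$. The removal costs $O(1/n)$. The addition gains at least $\varepsilon^{-3}D^2/(2n)\ge1/(\varepsilon n)$. This contradicts optimality, so $|r_{j+1}|\le4\Delta$ on the retained set.

**Step 2: tangent errors.** Delete every Voronoi cell in which more than a fraction $\varepsilon$ of the mass lies outside the currently retained set. This removes probability $O(\varepsilon^{M+1-j})$. In each remaining cell, the codeword is within $O(\varepsilon)$ of the mean of the retained residuals.

Two retained residuals $r_j,r_j'$ in one cell are at most $8\Delta$ apart. By (16), (G1), Taylor's theorem and $\delta_jh^2=\varepsilon$,
$$|r_j-r_j'-\delta_{j+1}D\Phi_j(v)w'|\le\Lambda^{O(1)}\varepsilon\qquad\text{for some }|w'|\le\Lambda^{O(1)}.$$
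Averaging over $r_j'$ gives a vector $w$, which we choose measurably, with
$$|r_{j+1}-\delta_{j+1}\Phi_{j+1}(v,w)|\le\Lambda^{O(1)}\varepsilon,\qquad|w|\le\Lambda^{O(1)}.$$

**Step 3: spread.** Choose $R=\Lambda^{O(1)}\delta_{j+1}\ge4\Delta$ so that retained points whose parameters $v$ are within $2h$ have residuals $r_j$ within $R$. Delete the points that have more than $T'$ codewords within $2R$ of $r_j$. A maximal separated subset shows that these residuals are covered by $n/T'$ balls of radius $4R$. By (17) with $t=h$, a choice $T'=\Lambda^{O(k)}$ removes probability at most $\varepsilon^{M+2}$.

Consider the retained points with $(v,w)$ in one ball of radius $h=\varepsilon/\delta_{j+1}$. They use at most $T'$ codewords, and their residuals $r_{j+1}$ lie in a ball of radius $\Lambda^{O(1)}\varepsilon$. For each codeword, (17) with $t=h^2$ bounds the probability by $\Lambda^{O(k)}n^{-2}$. This is the second bound in (16) for $j+1$.

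**Step 4: regularity.** Let $\eta\ge h$. If the matrix of $(v,w)$ has a singular value at most $3\eta$, one of its $2^{j+1}-1$ columns lies within $O(\eta)$ of the span of the others. Within the ball of radius $\Lambda^{O(1)}$, such points have volume at most $\Lambda^{O(k)}\eta^{k/2}$.

The points with a singular value at most $\eta$ are therefore covered by $\Lambda^{O(k)}\eta^{k/2}n^2$ balls of radius $h$. By Step 3 they have probability at most $\Lambda^{O(k)}\eta^{k/2}$. This is at most $\varepsilon^{M+2}$ for a suitable $\eta=\Lambda^{-O(1)}$. Deleting them completes the induction.

### C.3 The two bounds

By (16) and the boundedness of the residuals,
$$\mathcal E_{\rm RQ}\le\Lambda^{O(1)}\delta_M^2+O(\varepsilon^2)\le\Lambda^{O(1)}\delta_M^2.$$
Conversely, apply (17) at $j=M-1$ with $t=h\Lambda^{-C'}$, and sum over the codewords of $\mathcal C_M$. For a large enough $C'=O(1)$, this gives $\mathbb P(|r_M|\le\Lambda^{-C'}\delta_M)\le1/2$. Hence $\mathcal E_{\rm RQ}\ge\Lambda^{-O(1)}\delta_M^2$. Taking logarithms proves the theorem. ∎

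## D Relationship to Earlier Quantization Theory

The exponent $2/k$ for unstructured quantization on a manifold is classical [Gru04]. Tree-structured quantizers can also adapt to intrinsic dimension [DF08], but they store separate information at each node. The contrast between VQ and coordinate products in (1) follows [FMY+26].

For multistage quantizers, the closest analysis we know is that of Lee and Neuhoff [LN96]. They derive the high-rate error distribution for sources with a density in the ambient space, where the dimension cannot grow. The dependence of residuals on their cell is the stated motivation of [YL15, HDM+24], and diminishing gains are documented in [LLS15]. We know of no earlier distortion exponent for stagewise RQ on curved sources.

Several tools are borrowed. Unions of tangent spaces are classical in algebraic geometry, and the description of iterated tangent maps by nilpotent symbols goes back to Weil [Wei53]. Lemma 5 is a nonlinear analogue of the Smith normal form. The exchange argument in Step 1 of Appendix C is a crude form of the micro–macro inequalities in [GLP12].

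## E Limitations

The results are asymptotic in $n$, with constants that depend on the source and the depth. They concern a fixed source, greedy encoding, and separate codebooks trained stage by stage. They do not bound jointly optimized codebooks, beam search, or tokenizers that share one codebook across depths and train it together with the encoder.

Theorem 2 uses a fixed number of fresh samples per codeword, and its upper bound holds in probability rather than in mean square. When $\alpha_J>2/k$, its lower bound remains valid but we do not determine the exact exponent. Theorem 3 gives two-sided mean-square bounds without sampling, but only for the stated polynomial sources and for $k$ large in terms of the degree.
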